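# Which Oscillators Are Hard to Learn from Bandit Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oscillator semi-bandit of Jayraj, Goyal and Goyal, a learner reads two of four channels that follow a rotating signal. The known regret guarantee is $\widetilde O(\sqrt T)$ at every frequency, and the known lower bound concerns the single frequency $\pi/4$. We determine the optimal regret at each frequency $\omega$ and each horizon $T$. For fixed amplitude and Gaussian noise it is, within constant factors,
$$\log T+\sum_k\min\Big\{\frac{\sqrt T}{q_k},\Big(\frac{q_{k+1}}{q_k^2}\Big)^{1/3}\Big\},$$
where the $q_k$ are the continued-fraction denominators of $\omega/\pi$. One policy attains this without knowing $\omega$ or $T$. The transition from logarithmic to polynomial regret occurs at irrationality exponent 3. For almost every oscillator we also find the optimal leading constant, and plain greedy least squares attains it. An unknown frequency multiplies this constant by exactly four. Holding each fit for a geometric block multiplies it by a further explicit factor.

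## 1 Introduction

A point travels around a circle, and a learner is paid for guessing which of its two coordinates is larger. Each coordinate feeds two noisy channels, and two channels can be read per round. Once the motion is roughly known, most guesses are easy. Mistakes occur when the point is near the diagonal, where the coordinates tie.

Jayraj et al. (2026) introduced this problem and proved a square-root regret bound for all rotation speeds. Their bound exceeds 2,400 in experiments whose mean regret is about 3. Their lower bound uses an oscillator that returns to the same near-tie every fourth round. This raises the question of which speeds are actually hard.

The answer is arithmetic. After $t$ rounds, the phase can be located to within about $t^{-1/2}$. Regret is logarithmic if the orbit spreads evenly at that resolution. It is larger if a good rational approximation to the speed makes the orbit linger near a tie. We prove that these two effects account for the optimal regret at every speed and horizon.

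At typical speeds the analysis gives exact constants. It shows that greedy fitting needs no commitment, confidence check or added exploration there. It also gives the exact asymptotic cost of holding a model between fits, which Jayraj et al. measured experimentally.

## 2 Related work

**Rotating and recurring rewards.** The model, the reflected aliases and the two-point lower bound at $\pi/4$ are due to Jayraj et al. (2026). Appendix C borrows two of their devices: the squared complex prediction error and the Gram bound for consecutive readings. We know of no earlier frequency-dependent regret rate for this model. Chen et al. (2025) treat unknown integer periods. Jia et al. (2023) and Suk (2024) treat smooth nonparametric drift.

**Margins and greedy choices.** With independent contexts, a margin condition gives logarithmic regret (Goldenshluger and Zeevi, 2013), and greedy play can achieve it (Bastani et al., 2021; Arya and Ong, 2026). Slivkins et al. (2025) characterize greedy success for finite model classes. Here the orbit is deterministic and unobserved. The frequency decides whether a margin condition holds, and it may hold on some time scales and fail on others.

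**Arithmetic and estimation.** The closest precedent in spirit is Johnstone and Raimondo (2004), where continued fractions govern deconvolution rates. Our hard prior combines Assouad's method with a nested construction of the kind used by Jarník (1929). The information matrix of a sinusoid under fixed sampling is classical (Hannan, 1973; Rife and Boorstyn, 1974). Small-norm filters that reproduce sinusoids appear in Harchaoui et al. (2015). Our count of exploratory rounds resembles the eluder argument of Russo and Van Roy (2013). The almost-everywhere form of Theorem 3 follows Rissanen (1984).

## 3 Regret is paid near ties

The state in round $t$ is
$$z_t=u_t+iv_t=Ae^{i\vartheta_t},\qquad \vartheta_t=\phi+t\omega .$$
Two arms have mean $u_t$ and two have mean $v_t$. The learner selects two arms $S_t$ and sees their means plus independent $N(0,\sigma^2)$ noise. We fix $A,\sigma>0$. The *pure* pairs H and V read $u_t$ twice and $v_t$ twice. A *mixed* pair reads each coordinate once.

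The angular distance to a tie is $d_t=\operatorname{dist}(\vartheta_t-\pi/4,\pi\mathbb Z)$. The wrong pure pair loses
$$\Delta_t=2\sqrt2A\sin d_t$$
against the best pair, and a mixed pair loses $\Delta_t/2$. Write $\ell_t$ for the loss in round $t$ and $R_T=\sum_{t\le T}\ell_t$ for the regret. The difficulty of a frequency is
$$\mathcal V_T(\omega)=\inf_{\text{policies}}\ \sup_\phi\ \mathbb E_{\omega,\phi}R_T ,$$
where the policy may know $\omega$, $A$, $\sigma$ and $T$.

A candidate model $\theta=(\nu,b)$ has state $z_t^\theta=be^{it\nu}$ and arm means $f_a^\theta(t)$. The truth is $\theta_*=(\omega,z_0)$, and $\Theta$ is the class with $|b|\le A_{\max}$. For observed rewards $Y_{a,t}$, put
$$L_n(\theta)=\sum_{t\le n}\sum_{a\in S_t}\big(Y_{a,t}-f_a^\theta(t)\big)^2,\qquad
D_n(\theta)=\sum_{t\le n}\sum_{a\in S_t}\big(f_a^\theta(t)-f_a^{\theta_*}(t)\big)^2 .$$
A *fit* is a measurably chosen global minimizer of $L_n$ over a stated class.

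**A slow passage through a tie.** The following heuristic explains the formula proved below. Suppose $\omega/\pi=p/q+\epsilon$ with $\epsilon>0$ small. Through time $n$, every $q$th round repeats the same position relative to the ties, up to a drift of order $n\epsilon$. At distance $n^{-1/2}$ from a tie, the learner cannot tell which side it is on, and it loses about $(n/q)n^{-1/2}$. The drift ends this situation when $n\epsilon\approx n^{-1/2}$. The passage therefore costs about $q^{-1}\min\{\sqrt T,\epsilon^{-1/3}\}$, which is large only if $\epsilon\ll q^{-3}$.

## 4 The continued fraction sets the regret

Let $p_k/q_k$, $k\ge0$, be the convergents of $\alpha=\omega/\pi$, with $q_0=1$. If $\alpha$ is rational, put $q_{k+1}=\infty$ at the last convergent. Define
$$\Gamma_T(\omega)=\log T+\sum_k\min\Big\{\frac{\sqrt T}{q_k},\Big(\frac{q_{k+1}}{q_k^2}\Big)^{1/3}\Big\}.$$

**Theorem 1 (Optimal regret at every frequency).** *There are $c,C>0$, depending only on $A$ and $\sigma$, such that for every $\omega$ and every $T\ge2$,*
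$$c\,\Gamma_T(\omega)\le \mathcal V_T(\omega)\le C\,\Gamma_T(\omega).$$
*Algorithm 1, which is given only $A$ and $\sigma$, satisfies $\mathbb E_{\omega,\phi}R_T\le C\,\Gamma_T(\omega)$ for all $\omega$, $\phi$ and $T\ge 2$.*

The lower bound arranges for one initial phase to undergo all the slow passages in turn. This is why their costs add.

The *irrationality exponent* $\mu$ of an irrational $\alpha$ is the supremum of the $m$ for which $|\alpha-p/q|<q^{-m}$ has infinitely many rational solutions. It equals 2 for almost every $\alpha$.

**Corollary 1 (A transition at exponent three).**

1. *If $\alpha=p/q$ in lowest terms, then $\mathcal V_T\asymp\sqrt T/q$ for all sufficiently large $T$.*
2. *If $\alpha$ is irrational with $\mu<3$, then $\mathcal V_T\asymp\log T$. For every irrational $\alpha$,*
$$\limsup_{T\to\infty}\frac{\log \mathcal V_T}{\log T}=\max\Big\{0,\ \frac12-\frac3{2\mu}\Big\}.$$
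3. *For $0<b\le1/2$, the frequencies where this upper limit is at least $b$ have Hausdorff dimension $\frac23(1-2b)$. The frequencies where $\mathcal V_T$ is not $O(\log T)$ have dimension $2/3$.*

## 5 One rule for all frequencies

Rescale rewards so that $A=1$. The duplicated channels make one quantity observable under every action. From the two readings $Y,Y'$ of round $t$, form
$$W_t=\begin{cases}2YY'-1&\text{after H},\\ 1-2YY'&\text{after V},\\ Y^2-Y'^2&\text{after a mixed pair with }Y\text{ horizontal}.\end{cases}$$
In each case the conditional mean is $g_t=\cos2\vartheta_t=(u_t-v_t)(u_t+v_t)$.

To forecast $g_t$ for $t\ge25$, let $\widehat\nu$ be the frequency of the unit-amplitude fit to the first $\lfloor t/2\rfloor$ rounds. With $\lambda=e^{4i\widehat\nu}$ and $m=\lfloor t/25\rfloor$, define
$$P_\lambda(X)=1-\frac1m\sum_{j=1}^m(\lambda X)^j,\qquad
\big(P_\lambda(X)P_{\bar\lambda}(X)\big)^3=1-\sum_{j=1}^{6m}c_jX^j,\qquad
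\widehat g_t=\sum_{j=1}^{6m}c_jW_{t-2j}.$$
The coefficients $c_j$ are real.

**Proposition 1 (A forecast valid under any actions).** *Under every policy, frequency and phase, $\mathbb E(\widehat g_t-g_t)^4\le Ct^{-2}$, where $C$ depends only on the rescaled noise level.*

Near a tie, $u_t+v_t$ is far from zero. A rough state estimate gives its sign, and $\widehat g_t$ then gives the sign of $u_t-v_t$. The rule below uses the threshold $\beta_n=K\log(2n)$ of Lemma 3, with $A_{\max}=1$.

**Algorithm 1. Locate, then resolve the tie.** Play mixed pairs in rounds $t<25$. In each later round:

1. Compute the unit-amplitude fit $\widehat\theta$ to the first $t-1$ rounds, and its forecast $\widehat z=\widehat u+i\widehat v$ of $z_t$.
2. If some unit-amplitude $\theta$ has $L_{t-1}(\theta)\le L_{t-1}(\widehat\theta)+\beta_{t-1}$ and $|z_t^\theta-\widehat z|>1/2$, play a mixed pair.
3. Otherwise, if $|\widehat u-\widehat v|\ge|\widehat u+\widehat v|$, play H when $\widehat u>\widehat v$ and V when not.
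4. Otherwise, play H when $(\widehat u+\widehat v)\widehat g_t\ge0$ and V when not.

Appendix B shows that the mixed rounds cost $O(\log T)$, uniformly over the frequency circle.

## 6 The exact price of holding a model

Now let the amplitude be unknown, with $A<A_{\max}$. Fix checkpoints $n_0<n_1<\cdots$ with $n_{j+1}/n_j\to r\in[1,\infty)$. *Greedy least squares with ratio $r$* plays arbitrarily through round $n_0$. At each checkpoint it fits over $\Theta$, and it plays that fit's preferred pure pairs until the next checkpoint. With exact minimization, this includes the dense ($r=1$) and sparse ($r=1.25$ or $2$) controls of Jayraj et al. Put
$$c_*=\frac{\sqrt2\,\sigma^2}{\pi A},\qquad \kappa(1)=4,\qquad \kappa(r)=\frac{4r^3-6r^2+4r-2}{\log r}\quad(r>1).$$
Call $\omega$ *regular* if $\alpha$ is irrational and $q_{k+1}=o(q_k^2)$. Every frequency with $\mu<3$ is regular.

**Theorem 2 (Greedy regret and its constant).** *If $\omega/\pi$ is not a fraction with denominator at most 8, greedy least squares satisfies $\sup_\phi\mathbb ER_T=O(\Gamma_T(\omega))$, with a constant that may depend on $\omega$. If $\omega$ is regular, then uniformly in $\phi$,*
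$$\mathbb ER_T=\big(\kappa(r)+o(1)\big)\,c_*\log T .$$

Jayraj et al. show that switching between fits can preserve a reflected alias at frequency $2\pi/3$. Theorem 2 confines this failure to at most 44 frequencies. Elsewhere the orbit enters an arc on which the truth and its reflection choose the same pair but predict different readings.

**Theorem 3 (An unknown frequency costs a factor of four).** *If $\omega$ is regular, then $\mathcal V_T(\omega)=(1+o(1))c_*\log T$. For every set $U$ of pairs $(\omega,\phi)$ with positive Lebesgue measure,*
$$\inf_{\text{policies}}\ \sup_{(\omega,\phi)\in U}\mathbb E_{\omega,\phi}R_T\ge(4-o(1))\,c_*\log T,$$
*even if the policy knows $U$, $A$, $\sigma$ and $T$. Hence every policy that runs without a horizon has $\limsup_T\mathbb ER_T/\log T\ge4c_*$ for almost every $(\omega,\phi)$.*

In this sense greedy least squares with $r=1$ is optimal, including its constant. It need not refit often: a schedule with about $\log T\log\log T$ fits can have $r=1$.

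A recent preprint states that $\pi$ has irrationality exponent 2 (OpenAI, 2026). Granting this, every nonzero rational number of radians per round is regular. None of our proofs uses that result.

## 7 Comparison with reported experiments

Jayraj et al. refit through round 34 and then hold models until round 1024. On their primary catalog, and with ratio 1.25 on their confirmation catalog, the checked and unchecked policies take identical actions. Theorem 2 suggests an excess regret of $(\kappa(r)-4)c_*\log(1024/34)$ over dense fitting.

Their paper does not print the assignment of amplitudes and noise levels to instances. We weight the nine possible combinations equally, which gives mean $\sigma^2/A=0.0143$.

| Ratio $r$ | $\kappa(r)$ | Predicted excess | Reported excess |
|---|---|---|---|
| 1.25 | 6.44 | 0.054 | 0.049, with interval $[0.024,0.072]$ |
| 2 | 20.20 | 0.36 | 0.37, 0.35 and 0.30 in three comparisons |

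No parameter was fitted and no new simulation was run. The table applies an asymptotic formula at a short horizon, so it is only a consistency check.

## 8 Conclusion

The difficulty of an oscillator is set by how long its orbit can stay near a tie, and the continued fraction of its frequency measures this on every time scale. Square-root regret is exceptional. Typical regret is logarithmic, with explicit prices for an unknown frequency and for infrequent fitting.

Our results concern expected regret for one oscillator with fixed positive amplitude and Gaussian noise. The policy that is uniform over all frequencies is told the amplitude. Removing that input remains open, as does the case of two oscillators, whose ties form curves on a torus.

## Appendix A. Proof guide and the arithmetic bounds

This appendix proves two counting lemmas, the lower bound of Theorem 1, and Corollary 1. Appendix B analyzes Algorithm 1. Appendices C and D prove Theorems 2 and 3. Constants may change from line to line and never depend on the phase. In Appendices A and B they do not depend on the frequency either, except in Lemma 2 and Corollary 1. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

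We use three standard facts. First, convergents are in lowest terms and satisfy (Khinchin, 1964)
$$\Big|\alpha-\frac{p_k}{q_k}\Big|\le\frac1{q_kq_{k+1}},\qquad q_{k+2}\ge2q_k,\qquad\text{so}\qquad\sum_{j\ge k}\frac1{q_j}\le\frac4{q_k}.\tag{1}$$

Second, the Denjoy–Koksma inequality (Herman, 1979) says that for $F$ of bounded variation on $\mathbb R/\mathbb Z$, every $x$ and every finite $q_k$,
$$\Big|\sum_{t=1}^{q_k}F(x+t\alpha)-q_k\int F\Big|\le\operatorname{Var}F.\tag{2}$$
It holds for rational $\alpha$ too, because the $q_k$ points lie one in each of $q_k$ equal arcs.

Third, suppose two models prefer opposite pairs in round $t$, and both have $\Delta_t\ge\Delta$. Every action then has combined loss at least $\Delta$ under the two models. If $P,P'$ are the laws of the history through the choice of $S_t$,
$$\mathbb E\ell_t+\mathbb E'\ell_t\ \ge\ \Delta\int\min(dP,dP')\ \ge\ \frac\Delta2e^{-\mathrm{KL}(P,P')}.\tag{3}$$
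The last step is the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). If the models differ only by a phase shift $\delta$, the Gaussian chain rule gives $\mathrm{KL}\le tA^2\delta^2/\sigma^2$.

### A.1 Counting visits to a tie

**Lemma 1 (Weighted near-ties).** *Let $w_t=d_t/(1+td_t^2)^2$. Then $\sum_{t\le T}w_t\le C\,\Gamma_T(\omega)$ for $T\ge2$, with $C$ absolute.*

*Proof.* Take $n=2^j\le T$. Let $N_n$ be the largest number of points, among $n$ consecutive points $x+t\alpha \bmod 1$, that can lie in an arc of length $n^{-1/2}$. For each integer $l\ge0$, at most $2N_n$ rounds in $[n,2n)$ have $l\le\sqrt n\,d_t/\pi<l+1$. Each of them has $w_t\le\pi(l+1)(1+l^2)^{-2}n^{-1/2}$. The block $[n,2n)$ therefore contributes at most $CN_n/\sqrt n$.

By (2), $N_n\le\lceil n/q\rceil(q/\sqrt n+2)$ for every finite denominator $q$. Choose $k$ with $q_k\le\sqrt n<q_{k+1}$. The choice $q=q_k$ gives $N_n/\sqrt n\le6\sqrt n/q_k$. The choice $q=q_{k+1}$, when finite, gives $N_n/\sqrt n\le3+3q_{k+1}/n$. Hence
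$$\frac{N_n}{\sqrt n}\le3+6\min\Big\{\frac{\sqrt n}{q_k},\frac{q_{k+1}}n\Big\}.$$
For fixed $k$, the first entry grows geometrically along dyadic $n$ and the second decays geometrically. They meet at the value $(q_{k+1}/q_k^2)^{1/3}$. The sum of these minima over dyadic $n\le T$ is thus at most a constant times the $k$th term of $\Gamma_T$. The terms equal to 3 sum to $O(\log T)$. ∎

**Lemma 2 (Even spreading at the statistical scale).** *If $\omega$ is regular, then $|\sum_{t=1}^nF(x+t\alpha)-n\int F|\le o(\sqrt n)\operatorname{Var}F$, uniformly in $x$ and $F$.*

*Proof.* Let $q_k\le n<q_{k+1}$. Split the $n$ rounds greedily into at most $n/q_k$ runs of length $q_k$ and, for each $j<k$, at most $q_{j+1}/q_j$ runs of length $q_j$. Regularity gives $n/q_k\le\sqrt{nq_{k+1}}/q_k=o(\sqrt n)$ and $q_{j+1}/q_j=o(\sqrt{q_{j+1}})$. By geometric growth there are $o(\sqrt n)$ runs in total. Apply (2) to each. ∎

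### A.2 The lower bound of Theorem 1

**The logarithmic term.** Draw $\phi$ uniformly. In round $t$, pair the phases that put $\vartheta_t$ at offsets $y$ and $-y$ from the same tie, for $0<y\le t^{-1/2}$. Their divergence is at most $4A^2/\sigma^2$. By (3), the average loss in that round is at least $c\int_0^{t^{-1/2}}y\,dy=c/(2t)$. Thus $\mathcal V_T\ge c\log T$.

**The slow passages.** Put
$$n_k=\min\{T,(q_kq_{k+1}/4)^{2/3}\},\qquad\delta_k=n_k^{-1/2},\qquad G_k=\sqrt{n_k}/q_k .$$
Then $G_k$ is at least $4^{-1/3}$ times the $k$th term of $\Gamma_T$. Let $\mathcal K$ be the finite set of $k$ with $G_k\ge4$. By (1), only $O(\log T)$ indices have $q_k\le\sqrt T$, and the remaining $G_k$ sum to at most 4. So $\sum_{k\notin\mathcal K}G_k\le C\log T$, and it suffices to prove $\mathcal V_T\ge c\sum_{k\in\mathcal K}G_k$.

For $k\in\mathcal K$ we have $q_{k+1}\ge256q_k^2$, and therefore
$$\frac{64}{q_{k+1}}\le\delta_k\le\frac1{4q_k},\qquad n_k\Big|\alpha-\frac{p_k}{q_k}\Big|\le\frac{\delta_k}4.\tag{4}$$
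If $j>k$ are both in $\mathcal K$, this gives $\delta_j\le\delta_k/256$. The intervals $(n_k/2,n_k]$, $k\in\mathcal K$, are therefore disjoint.

Take independent uniform signs $\chi_k$, $k\in\mathcal K$. Start at $x=0$ and process $\mathcal K$ in increasing order. At index $k$, round $x$ to a nearest multiple $y_k$ of $1/q_k$, and then add $\chi_k\delta_k$. Use the final $x$ to set $\phi=\pi/4+\pi x$, so that $v_t-u_t=\sqrt2A\sin\pi(x+t\alpha)$. By (1) and (4), the steps after index $k$ move $x$ by at most
$$\sum_{j>k}\frac3{4q_j}\le\frac3{q_{k+1}}\le\frac{\delta_k}4 .$$

Let $I_k$ be the set of rounds $t\in(n_k/2,n_k]$ for which $y_k+tp_k/q_k$ is an integer. It depends only on the earlier signs. It is the part of one residue class modulo $q_k$ in that interval, so $|I_k|\ge\lfloor n_k/(2q_k)\rfloor\ge n_k/(4q_k)$. For $t\in I_k$,
$$x+t\alpha=(y_k+tp_k/q_k)+\chi_k\delta_k+e,\qquad|e|\le\delta_k/2 .$$

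Now flip $\chi_k$ and keep the other signs. The integer in parentheses is unchanged, and $3\delta_k/2<1/2$. The two models therefore prefer opposite pairs at every $t\in I_k$, and both have $\Delta_t\ge2\sqrt2A\delta_k$. Their phases differ by at most $2.5\pi\delta_k<8\delta_k$, so $\mathrm{KL}\le64A^2/\sigma^2$. By (3), the average loss on $I_k$ is at least $c\,\delta_kn_k/q_k=c\,G_k$. Summing over the disjoint intervals finishes the proof. ∎

### A.3 Proof of Corollary 1

By Theorem 1 it suffices to study $\Gamma_T$. For $\alpha=p/q$, the last term of the sum is $\sqrt T/q$ and the others are bounded in $T$.

For irrational $\alpha$, we have $\mu=1+\limsup_k\log q_{k+1}/\log q_k$ (Sondow, 2004). The indices with $q_k>\sqrt T$ contribute at most 4, and there are $O(\log T)$ others. If $q_{k+1}=O(q_k^2)$, all terms are bounded and $\Gamma_T\asymp\log T$. This covers $\mu<3$ and all regular frequencies.

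For finite $m>\max\{\mu,3\}$, each term is at most $C\min\{\sqrt T/q_k,q_k^{m/3-1}\}\le CT^{1/2-3/(2m)}$. For $\mu=\infty$, use $\Gamma_T\le\log T+4\sqrt T$. Conversely, write $q_{k+1}=q_k^{m_k-1}$ and take $T=\lceil(q_kq_{k+1})^{2/3}\rceil$. The $k$th term is then $T^{1/2-3/(2m_k)+o(1)}$. Letting $m_k\to\mu$ along a subsequence proves part 2.

The Jarník–Besicovitch theorem states that $\{\alpha:\mu\ge m\}$ has Hausdorff dimension $2/m$ for $m\ge2$ (Jarník, 1929; Besicovitch, 1934). Apply it with $m=3/(1-2b)$. The non-logarithmic frequencies contain $\{\mu>3\}$ and lie within $\{\mu\ge3\}\cup\mathbb Q$, which gives dimension $2/3$. ∎

## Appendix B. Analysis of the uniform rule

**Lemma 3 (Selected loss controls discrepancy).** *Let $A\le A_{\max}$. There is $K=K(A_{\max},\sigma)$ such that, with $\beta_n=K\log(2n)$ and under every policy, the event*
$$\mathcal E_n=\{L_m(\theta)-L_m(\theta_*)\ge\tfrac12D_m(\theta)-\beta_n\ \text{ for all }m\le n,\ \theta\in\Theta\}$$
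*has probability at least $1-n^{-2}$.*

*Proof.* Let $\xi_{a,t}$ denote the noise, and put
$$X_m(\theta)=\tfrac12D_m(\theta)-L_m(\theta)+L_m(\theta_*)=2\sum_{t\le m}\sum_{a\in S_t}\xi_{a,t}\big(f_a^\theta(t)-f_a^{\theta_*}(t)\big)-\tfrac12D_m(\theta).$$
For fixed $\theta$, $\exp(X_m/4\sigma^2)$ is a martingale with mean one. Take a net with mesh $n^{-2}$ in $\nu$ and $n^{-1}$ in $b$. It has $O(n^4)$ elements. Ville's maximal inequality and a union bound give $X_m\le C\log(2n)$ on the net for all $m\le n$, except with probability $n^{-2}/2$.

Moving to the net changes each mean through round $n$ by $O(1/n)$. It therefore changes $X_m$ by $O(1+\max|\xi_{a,t}|)$. This is $O(\log(2n))$ except with probability $n^{-2}/2$. ∎

On $\mathcal E_n$, a fit made at time $m\le n$ over any subclass containing the truth has $D_m\le2\beta_n$. For the rest of this appendix, $A=1$.

**Lemma 4 (Thirty-two reference trajectories).** *Let $n\ge11$ and $0<\epsilon\le1/60$. Suppose a unit-amplitude model $\theta$ with frequency $\nu$ has $D_n(\theta)\le n\epsilon^4$. Then for some sign and some $j,l\in\{0,1,2,3\}$,*
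$$|e^{4i\nu}-e^{\pm4i\omega}|\le C\epsilon/n,\qquad\max_{1\le t\le n+1}|z_t^\theta-i^{\,l+jt}e^{\pm i\vartheta_t}|\le C\epsilon,$$
*with $C$ absolute.*

*Proof.* Let $\vartheta_t'$ be the model's angle. In at least $0.8n$ rounds, a selected coordinate has error at most $\sqrt5\epsilon^2$. Since $\cos2\vartheta=2u^2-1=1-2v^2$, in those rounds
$$2|\sin(\vartheta_t'-\vartheta_t)\sin(\vartheta_t'+\vartheta_t)|=|\cos2\vartheta_t-\cos2\vartheta'_t|\le4\sqrt5\epsilon^2 .$$
So for one sign, the progression $x_t=(\vartheta'_t\mp\vartheta_t)/\pi$ satisfies $\|x_t\|\le2\epsilon$ in at least $0.4n$ rounds. Call these rounds *hits*.

As $0.4n>\lceil n/3\rceil$, two hits are at distance one or two. Hence $\eta=\|2(\nu\mp\omega)/\pi\|\le8\epsilon$. Suppose $\eta>0$. One parity class contains at least $0.2n$ hits. Along that class, a lift of $x_t\bmod1$ moves monotonically in steps of $\eta$. It comes within $2\epsilon$ of at most $n\eta/2+2$ integers, and each integer accounts for at most $4\epsilon/\eta+1\le12\epsilon/\eta$ hits. Thus $0.2n\le6\epsilon n+24\epsilon/\eta$, which gives $\eta\le240\epsilon/n$.

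Therefore $\nu\mp\omega\in\frac\pi2\mathbb Z+O(\epsilon/n)$, which gives the first claim. Extrapolating from any one hit gives the second. ∎

*Proof of Proposition 1.* Let $n=\lfloor t/2\rfloor$. The coefficients $c_j$ are determined by round $n$, and the rounds $t-2j$ all come later because $t-12m>t/2$.

Expanding the six factors writes $(c_j)$ as a signed sum of 63 convolutions. Each convolved kernel has $\ell^1$ norm 1 and $\ell^2$ norm $m^{-1/2}$. Young's inequality gives $\sum c_j^2\le63^2/m$. The errors $W_s-g_s$ are martingale differences with bounded conditional fourth moments. Burkholder's inequality, applied conditionally on the first $n$ rounds, gives
$$\mathbb E\Big(\sum_jc_j(W_{t-2j}-g_{t-2j})\Big)^4\le Cm^{-2}.$$

With $X=e^{-4i\omega}$, the remaining error is
$$g_t-\sum_jc_jg_{t-2j}=\operatorname{Re}\big[e^{2i\vartheta_t}\big(P_\lambda(X)P_{\bar\lambda}(X)\big)^3\big].$$
Its modulus is always at most 64. For large $t$ and on $\mathcal E_n$, apply Lemma 4 to the fit with $\epsilon=(2\beta_n/n)^{1/4}$. One of $\lambda X,\bar\lambda X$ is within $C\epsilon/n$ of 1. The corresponding factor has modulus at most $Cm\epsilon/n\le C\epsilon$, and the other has modulus at most 2. The error is then $O(\epsilon^3)=O(t^{-1/2})$. The complement of $\mathcal E_n$ adds $O(t^{-2})$ to the fourth moment. ∎

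*Proof of the upper bound in Theorem 1.* Rounds before a constant $t_0$ cost $O(1)$. So do, in expectation, the rounds $t$ in which $\mathcal E_{t-1}$ fails. Consider the other rounds. In each of them the truth passes the loss test of step 2, and every model that passes has $D_{t-1}\le4\beta_{t-1}$.

**Pure rounds.** Here $|z_t-\widehat z|\le1/2$. The larger of $|\widehat u-\widehat v|$ and $|\widehat u+\widehat v|$ is at least 1, and its error is at most $1/\sqrt2$. The corresponding true quantity therefore has the predicted sign and modulus above $1/4$.

So step 3 makes no mistake. Step 4 errs only if $|\widehat g_t-g_t|\ge|g_t|\ge|u_t-v_t|/4$. By Proposition 1 this has probability at most $C(1+td_t^2)^{-2}$. The expected loss in pure rounds is at most $C\sum w_t\le C\,\Gamma_T$, by Lemma 1.

**Mixed rounds.** Two passing models differ by more than $1/2$ at time $t$. One of them, $\theta$, has $|z_t^\theta-z_t|>1/4$. For $t_0$ large, Lemma 4 puts $z^\theta$ within $1/16$ of a reference trajectory $z'$ through time $t$. Charge round $t$ to $z'$, and note that $|z'_t-z_t|>3/16$.

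If an earlier round $s$ was charged to the same $z'$, then $|z_s^\theta-z_s|>1/8$. Round $s$ was mixed, so it added more than $1/64$ to $D_{t-1}(\theta)\le4\beta_T$. Each of the 32 trajectories is therefore charged at most $256\beta_T+1$ times. These rounds cost $O(\log T)$. ∎

## Appendix C. Analysis of greedy least squares

Fix $\omega$ such that $\alpha$ is not a fraction with denominator at most 8. Constants may now depend on $\omega$, $A_{\max}$ and the checkpoints.

### C.1 Reflections do not survive

Measure distance between models by $\rho_n=|b-b'|+n|e^{i\nu}-e^{i\nu'}|$. If $\rho_n\to0$, the two states agree up to $o(1)$ through any fixed multiple of $n$ rounds. The four *reflections* are the models with states $\pm\bar z_t$ and $\pm(-1)^t\bar z_t$.

**Lemma 5 (Five candidates).** *Along any sequence of phases, action histories and models $\theta\in\Theta$ with $D_n(\theta)=o(n)$, the $\rho_n$-distance from $\theta$ to the set consisting of the truth and its reflections tends to zero.*

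*Proof.* We first record an elementary fact. Suppose $|a|>0$ is fixed, $|\delta|\le\pi$, and $n^{-1}\sum_{t\le n}|a-be^{it\delta}|^2\to0$. Then $|b|\to|a|$ and $a-b\,n^{-1}\sum_te^{it\delta}\to0$. The last average must tend to 1 in modulus, which forces
$$n\delta\to0\quad\text{and}\quad b-a\to0.\tag{5}$$

It suffices to treat subsequences on which $z_0$, $b$ and $\nu$ converge. Let $\nu_\infty$ be the limit of $\nu$, and put $\zeta_t=z_0e^{it\omega}-be^{it\nu}$. In $\operatorname{Im}\zeta_t^2=2\operatorname{Re}\zeta_t\operatorname{Im}\zeta_t$, one factor is a selected error and the other is bounded. So the mean square of $\zeta_t^2-\bar\zeta_t^2$ over $t\le n$ tends to zero.

This expression is a sum of six exponentials, with frequencies $\pm2\omega$, $\pm2\nu$ and $\pm(\omega+\nu)$. Group them by limiting frequency modulo $2\pi$. Different groups are asymptotically orthogonal, so each group's mean square tends to zero.

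Since $4\omega\not\equiv0$, the group at $2\omega$ shows that $b$ has a nonzero limit. All six coefficients then have nonzero limits, so no group is a singleton. Applied to the group at $2\omega$, this leaves
$$\nu_\infty\in\{\omega,\ -\omega,\ \pi-\omega,\ \omega+\pi,\ -3\omega\}.$$

If $\nu_\infty=\omega+\pi$, the frequency $\omega+\nu_\infty$ is a singleton unless $8\omega\equiv0$. If $\nu_\infty=-3\omega$, the frequency $2\nu_\infty$ is a singleton unless $8\omega\equiv0$ or $12\omega\equiv0$. Our assumption excludes these congruences.

If $\nu_\infty=\omega$, the group at $2\omega$ is $\zeta_t^2$. The mean square of $\zeta_t$ then tends to zero, and (5) gives convergence to the truth. In the two remaining cases, that group is $z_0^2e^{2it\omega}-\bar b^2e^{-2it\nu}$. Now (5) gives $n(\nu-\nu_\infty)\to0$ and $b^2-\bar z_0^2\to0$, which is convergence to a reflection. ∎

**Lemma 6 (Greedy fits approach the truth).** *There are deterministic $\eta_n\to0$ such that at each checkpoint $n$, on $\mathcal E_n$, the fit is within $\rho_n$-distance $\eta_n$ of the truth.*

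*Proof.* On each parity class, $\vartheta_t$ advances by $2\pi\alpha$. It either equidistributes or cycles through at least nine equally spaced points. So every closed arc of length $2\pi/9$ receives a positive fraction of any long run of that class, uniformly in $\phi$.

Suppose the lemma fails. By Lemma 5, along some sequence of checkpoints, phases and outcomes in $\mathcal E_n$, the fit approaches one reflection $z'$. Then $D_n(z')=o(n)$.

The fits used in rounds $(n/2,n]$ were made at checkpoints $m\in[n/(3r),n]$, and they satisfy $D_m\le2\beta_n=o(m)$. By Lemma 5, each is within $o(1)$ of one of the five candidates through round $n$, uniformly over these checkpoints.

That candidate cannot be a different reflection $z''$, for we would then have $D_m(z')+D_m(z'')=o(n)$. But on some parity class, one of $z',z''$ equals $(u_t,-v_t)$ and the other equals $(-u_t,v_t)$. Every round in that class adds at least $4\min\{u_t^2,v_t^2\}$ to the sum, which is therefore at least $cm$.

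So every action in $(n/2,n]$ is greedy for a state within $o(1)$ of $z_t$ or $z'_t$. Suppose $z'_t=(u_t,-v_t)$ in even rounds. Fix a closed arc of length $2\pi/9$ inside $(3\pi/4,\pi)$. On it, $u_t\le-|v_t|-c$ and $|v_t|\ge c$. Both states prefer V by a fixed margin, so V is played, and $z'$ mispredicts the reading by $2|v_t|$. Hence $D_n(z')\ge cn$, a contradiction.

If $z'_t=(-u_t,v_t)$ in even rounds, use an arc inside $(5\pi/4,3\pi/2)$. There both states prefer H and $|u_t|\ge c$, and the same contradiction follows. ∎

### C.2 The phase error

Write models near the truth as $z_t\exp\{h_1+i(h_2+h_3t/n)\}$ with $h\in\mathbb R^3$. For a reading in round $t$, let $\gamma=\vartheta_t$ if it is horizontal and $\gamma=\vartheta_t-\pi/2$ if it is vertical. Its predicted mean is $f(h)=Ae^{h_1}\cos(\gamma+h_2+h_3t/n)$. Thus $\nabla f(0)=Ax$, where
$$x=(\cos\gamma,\,-\sin\gamma,\,-(t/n)\sin\gamma)^\top .$$
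Summing over the $2n$ readings and their noises $\xi$, define
$$Q_n=\frac1n\sum xx^\top,\qquad Z_n=\frac1{\sqrt n}\sum\xi x,\qquad M=\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&1/3\end{pmatrix}.$$

**Lemma 7 (Linear expansion).** *For large $n$, $Q_n\succeq cI$ under every action history. At checkpoint $n$, with probability $1-O(n^{-2})$, the fit has coordinates $\widehat h=O(\sqrt{\log n/n})$ satisfying*
$$\sqrt n\,\widehat h=A^{-1}Q_n^{-1}Z_n+O(n^{-1/2}\log n).$$

*Proof.* Readings from consecutive rounds have angles $\gamma$ that differ by $\omega$ modulo $\pi/2$. The Gram matrix of their two vectors $(\cos\gamma,-\sin\gamma)$ has least eigenvalue at least $\lambda_0=1-\max\{|\cos\omega|,|\sin\omega|\}>0$. Pairing consecutive rounds gives
$$h^\top Q_nh\ge\frac{\lambda_0}2\int_0^1\big[h_1^2+(h_2+h_3y)^2\big]dy-O(|h|^2/n),$$
which proves the first claim.

It follows that $D_n\ge cn|h|^2$ for small $h$. On $\mathcal E_n$, Lemma 6 makes $\widehat h$ small, and $D_n\le2\beta_n$ gives the stated bound on it. Since $A<A_{\max}$, the fit is an interior minimizer. Expanding its first-order condition gives
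$$0=A\sqrt nZ_n-A^2nQ_n\widehat h+\Big(\sum\xi\,\nabla^2f(0)\Big)\widehat h+O\Big(|\widehat h|^2\big(n+\textstyle\sum|\xi|\big)\Big).$$
The Hessians are bounded and predictable. So with probability $1-O(n^{-2})$, the matrix sum is $O(\sqrt{n\log n})$ and $\sum|\xi|=O(n)$. The last two terms are then $O(\log n)$. ∎

**Lemma 8 (Information under low regret).** *Let $\omega$ range over a compact set containing no rational multiple of $\pi$. Along any sequence of frequencies, phases and policies with $\mathbb ER_n=o(n)$, we have $Q_n\to M$ in probability and $Z_n\Rightarrow N(0,\sigma^2M)$.*

*Proof.* For each integer $k\ne0$, the geometric sums $\sum_te^{ikt\omega}$ are uniformly bounded on the compact set. So the points $(t/n,\vartheta_t)$ equidistribute on the product of $[0,1]$ and the circle.

For fixed small $\eta>0$, the rounds with $d_t\le\eta$ form a fraction $2\eta/\pi+o(1)$. A suboptimal action in any other round costs at least $c\eta$. The expected number of suboptimal rounds is therefore $o(n)$, and we may compute the limit of $Q_n$ under optimal pure play.

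H and V are each optimal on a half-circle. On a half-circle, $\cos^2\gamma$ and $\sin^2\gamma$ average to $1/2$, and $\sin\gamma\cos\gamma$ averages to 0. With two readings per round, this gives the limit $M$.

Finally, conditional normality gives $\mathbb E\exp(iy^\top Z_n+\frac12\sigma^2y^\top Q_ny)=1$ for all $y\in\mathbb R^3$. Since $Q_n$ is bounded and converges in probability, the characteristic function of $Z_n$ converges to that of $N(0,\sigma^2M)$. ∎

### C.3 Proof of Theorem 2

Let round $t$ use the fit from checkpoint $n$, so $n<t\le Cn$. Its phase error is $e_t=\widehat h_2+\widehat h_3t/n$, and a mistake requires $|e_t|\ge d_t$. The vectors $x$ are bounded and predictable, so $Z_n$ is sub-Gaussian with a bounded variance proxy. Lemma 7 gives
$$\Pr(\text{mistake in round }t)\le Ce^{-ctd_t^2}+Ct^{-2}.\tag{6}$$
Hence $\mathbb E\ell_t\le Cw_t+Ct^{-2}$, and Lemma 1 proves the first claim.

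Now let $\omega$ be regular. Then $\mathbb ER_n=O(\log n)$, so Lemma 8 applies. Together with Lemma 7, it gives $e_t/s_t\Rightarrow N(0,1)$ uniformly in $\phi$, where
$$s_t^2=\frac{\sigma^2}{A^2n}\,\psi(t/n),\qquad\psi(y)=(0,1,y)M^{-1}(0,1,y)^\top=4-12y+12y^2 .$$

On the event of Lemma 7, $e_t=o(1)$. Apart from boundary cases, a mistake then occurs exactly when $e_t$ carries the forecast across the nearest tie. Let $\Phi$ be the standard normal distribution function. For $d_t>0$, the mistake probability is $\Phi(-d_t/s_t)+o(1)$, uniformly. By (6), this error is also at most $Ce^{-ctd_t^2}+Ct^{-2}$. Combining the two bounds and using $\sin d=d+O(d^3)$,
$$\mathbb E\ell_t=2\sqrt2A\,d_t\Phi(-d_t/s_t)+o(1)\,w_t+O(t^{-2}).\tag{7}$$
By Lemma 1, the error terms sum to $o(\log T)$.

Fix $\eta>0$. Cut the large times into intervals on which $s_t$ varies by a factor of at most $1+\eta$, such that an interval starting at $N$ has length between $c_\eta N$ and $N$. For $r=1$ this is possible because $s_t^2\sim4\sigma^2/(A^2t)$. For $r>1$, split each block into a fixed number of nearly equal parts.

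For a constant $s\asymp N^{-1/2}$, the function $x\mapsto\pi\|x\|\,\Phi(-\pi\|x\|/s)$ on $\mathbb R/\mathbb Z$ has variation $O(s)$. Its mean is
$$(1+o(1))\frac{2s^2}\pi\int_0^\infty y\,\Phi(-y)\,dy=(1+o(1))\frac{s^2}{2\pi}.$$
By Lemma 2, its sum over one interval differs by $o(1)$ from the interval's length times this mean. That product is bounded below. The function increases with $s$, so we may sandwich $s_t$ between its extreme values on each interval. Letting $\eta\to0$ and using (7),
$$\mathbb ER_T=\frac{\sqrt2A}\pi\sum_{n_0<t\le T}s_t^2+o(\log T).$$

For $r=1$, the sum is $(4+o(1))(\sigma^2/A^2)\log T$. For $r>1$, there are $(1+o(1))\log T/\log r$ blocks. Each complete block contributes $(\sigma^2/A^2)(\int_1^r\psi+o(1))$, and $\int_1^r\psi=4r^3-6r^2+4r-2$. ∎

## Appendix D. Proof of Theorem 3

**Reduction.** Identify a model with $\theta=(\omega,\phi)$ on the torus, with normalized Lebesgue measure. Shrink $U$ to a compact set of positive measure on which $\omega/\pi$ is irrational. Fix small $\eta>0$ and large $B$. By the Lebesgue density theorem, there is a closed square $J$ with $|J\setminus U|\le\eta|J|$. Replace $U$ by $U\cap J$.

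We may assume that the policy has $\sup_U\mathbb ER_T\le4c_*\log T$, since otherwise there is nothing to prove. Lemma 8 then applies with $n=t$, uniformly over $\theta\in U$ and $\log^2T\le t\le T$. We consider only these rounds. Put
$$s_t=\frac{2\sigma}{A\sqrt t},\qquad F_t(\theta)=2\sqrt2A\,d_t\Phi(-d_t/s_t)\,\mathbf 1\{d_t\le Bs_t\}.$$

**Pairing models across a tie.** Let $y\in(-\pi/2,\pi/2)$ be the signed offset of $\vartheta_t$ from its nearest tie, which is defined almost everywhere. Set
$$\iota_t(\omega,\phi)=(\omega-3y/t,\ \phi+y).$$
This changes the offset to $-y$. The map is an involution and is locally affine with determinant $-1$. It therefore preserves measure, and it also preserves $F_t$.

In the coordinates of Appendix C.2 with $n=t$, the model $\iota_t\theta$ is $h=(0,y,-3y)$, and $h^\top Mh=y^2$. Suppose $\theta\in U$ and $|y|\le Bs_t$. Each mean then changes by $Ax^\top h+O(1/t)$. Under $\theta$, the log-likelihood ratio of the history through the choice of $S_t$ is
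$$\Lambda=\frac{A\sqrt t}{\sigma^2}h^\top Z_t-\frac{A^2t}{2\sigma^2}h^\top Q_th+o_P(1).$$
By Lemma 8, $\Lambda$ is asymptotically $N(-\tau^2/2,\tau^2)$, where $\tau=A\sqrt t\,|y|/\sigma=2d_t/s_t$. Hence
$$\int\min(dP,dP')=\mathbb E_\theta\min\{1,e^\Lambda\}=2\Phi(-d_t/s_t)+o(1).$$
Since $\Phi(-d_t/s_t)\ge\Phi(-B)$, the first inequality in (3) gives
$$\mathbb E_\theta\ell_t+\mathbb E_{\iota_t\theta}\ell_t\ge(2-o(1))F_t(\theta)\qquad\text{uniformly on }U.\tag{8}$$

**Averaging.** Integrating (8) over the invariant set $U_t=U\cap\iota_tU$ gives
$$\int_U\mathbb E_\theta\ell_t\ge(1-o(1))\int_{U_t}F_t .$$
Let $J'$ be the square concentric with $J$ of area $(1-\eta)|J|$. Where $F_t>0$, the map $\iota_t$ moves points by $O(t^{-1/2})$. For large $T$ it thus sends such points of $J'$ into $J$. Such a point belongs to $U_t$ unless it or its image lies in $J\setminus U$. Therefore
$$\int_{U_t}F_t\ge\int_{J'}F_t-2\int_{J\setminus U}F_t .$$

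On the whole torus, the angles $\vartheta_t$ are uniform and pairwise independent. The function $F_t$ has second moment $O(t^{-3/2})$ and mean $c_B/t$, where
$$c_B=16c_*\int_0^By\,\Phi(-y)\,dy .$$
So $\sum_tF_t$ has bounded variance, and $\sum_tF_t/\log T\to c_B$ in $L^2$. Summing the preceding inequalities over $t$ yields
$$|J|\sup_U\mathbb ER_T\ge(1-3\eta-o(1))\,|J|\,c_B\log T .$$
Let $\eta\to0$ and $B\to\infty$. Since $c_B\to4c_*$, this proves the bound for $U$.

Suppose a policy without a horizon had $\limsup_T\mathbb ER_T/\log T<4c_*$ on a set of positive measure. By countable additivity, one bound $\mathbb ER_T\le(4c_*-\eta)\log T$ would hold for all $T\ge T_0$ on a subset of positive measure. This contradicts what we just proved.

**Known frequency.** Let $\omega$ be regular. For the upper bound, refit only $b$ in every round, with $\nu=\omega$ and $A_{\max}=2A$. This subclass contains the truth, so Appendix C applies with the coordinate $h_3$ deleted. The matrix $M$ becomes $I_2$ and $s_t^2\sim\sigma^2/(A^2t)$. The regret is $(1+o(1))c_*\log T$, uniformly in $\phi$.

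For the lower bound, we may again assume that $\sup_\phi\mathbb ER_T=O(\log T)$. Pair $\phi$ with $\phi-2y$, that is, take $h=(0,-2y,0)$. Then $h^\top Mh=4y^2$, so (8) holds for all phases with $s_t=\sigma/(A\sqrt t)$. The mean of $F_t$ over a uniform phase is now $c_B/(4t)$. Summing over $t$ and letting $B\to\infty$ gives $\mathcal V_T\ge(1-o(1))c_*\log T$. ∎
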